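\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dom}{\mathrm{dom}}

\title{Worst-Case Adaptive Submodular Cover\\ Below the Greedy Ratio and in Few Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of adaptively selecting items with unknown states until a worst-case submodular utility reaches a target $Q$, at minimum worst-case cost. Yuan and Tang proved that the density-greedy policy has ratio $\ln(Q/\eta)+1$, where no utility value lies strictly between $Q-\eta$ and $Q$. Under the same assumptions, we give a deterministic policy with a strictly smaller ratio whenever $Q>\eta$. For $Q\ge3\eta$, the ratio is below $\ln(Q/\eta)+0.735$. It is also at most $1+\ln(\kappa d)$, independently of $Q$, where $d\eta$ is the largest worst-case utility of one item and $\kappa$ is the spread of the costs. A randomized version loses a factor $1+\epsilon$ in worst-case cost and, with high probability, uses only $O(\epsilon^{-3}\log n\log(2\kappa Q/\eta))$ rounds of feedback on $n$ items. For unit costs and constant $\epsilon$, this number of rounds is optimal up to doubly logarithmic factors. For integer-valued utilities we determine the approximation threshold exactly: the harmonic number $H(Q)$ is achievable, and for every fixed $Q$ no smaller constant is achievable unless $\mathrm P=\mathrm{NP}$.
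\end{abstract}

\section{Introduction}
This paper concerns adaptive submodular cover with a worst-case objective. Every item has a cost and a hidden state, which is revealed when the item is selected. The observed states determine a utility. We must raise this utility to a target $Q$, and we are judged by the largest cost incurred over all realizations. In diagnosis, for instance, the items are laboratory tests and the utility counts the diseases that have been excluded. Two resources matter there: the cost of the tests, and the number of times one has to wait for results.

\citet{YT} studied this problem for \emph{worst-case submodular} utilities, a class introduced by \citet{Tang} that includes pool-based active learning and stochastic submodular set cover. Suppose that no utility value lies in $(Q-\eta,Q)$, and put $q=Q/\eta$. Their main theorem states that the density-greedy policy is a $(\ln q+1)$-approximation. To our knowledge, no better guarantee has been published for this class. They describe the ratio as best possible by reference to deterministic submodular cover, but the hardness of set cover \citep{DS} only fixes the leading term $\ln q$. Their policy also waits for feedback after every item, so it may use $n$ rounds on $n$ items.

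We improve both the ratio and the number of rounds, without further assumptions. Write $H(k)=\sum_{i=1}^k1/i$ and
\begin{equation}\label{eq:alpha}
\alpha(q)=\begin{cases}
1,&1\le q<2,\\
3/2,&2\le q<3,\\
11/6+\ln(q/3)=\ln q+0.7347\ldots,&q\ge3.
\end{cases}
\end{equation}
Let $d\eta$ be the largest worst-case marginal utility of an item. Among the items whose worst-case marginal utility is initially positive, let $\kappa$ be the ratio of the largest cost to the smallest.
\begin{itemize}
\item \emph{Ratio (Theorem~\ref{thm:main}).} A deterministic polynomial-time policy has ratio $\min\{\alpha(q),\,1+\ln(\kappa d)\}$. The first term is smaller than $\ln q+1$ for every $q>1$, and the density-greedy policy does not attain it (Section~\ref{sec:greedy}). The second term does not depend on the target.
\item \emph{Rounds (Theorems~\ref{thm:main} and~\ref{thm:rounds}).} At the price of a factor $1+\epsilon$, a randomized policy uses $O(\epsilon^{-3}\log n\log(2q\kappa))$ rounds with high probability. Its cost bound holds with certainty. For unit costs, $\Omega(\log n\log q/(\log\log(nq))^2)$ rounds are necessary even for a polylogarithmic ratio, and deterministic policies may need $n^{1/3}$ rounds.
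\item \emph{Exact threshold (Theorems~\ref{thm:int} and~\ref{thm:hard}).} For integer-valued utilities the ratio is at most $H(Q)$, and beating it by any constant is NP-hard for every fixed $Q\ge2$. This holds even when $d=1$, a case in which the deterministic problem is solved exactly by the greedy algorithm \citep{Wolsey}.
\end{itemize}
By the last result, a guarantee that depends on $q$ alone can improve on $\ln q+1$ only in the additive term. For real-valued utilities we do not determine the best such term. As $q\to\infty$, it lies between $0.577$ and $0.735$.

\paragraph{Additional related works.}
The worst-case bounds of \citet{GB} and \citet{GK} concern other classes of utilities, and depend on the number of hypotheses or on the smallest probability of a realization. \citet{Szy} recently gave simple logarithmic approximations for decision trees. For expected cost, \citet{ACN} obtained $4(1+\ln q)$ under adaptive submodularity, and \citet{HKP} obtained $1+\ln q$ for independent states, with $H(Q)$ in the integer case.

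Few-round policies for \emph{expected} cost are due to \citet{AAK}, \citet{GGN} and \citet{EKM}. The last paper is closest to our result on rounds. It gives a logarithmic approximation for adaptive submodular utilities in $O(\log n\log(nq))$ rounds, using the prior distribution.

We use several known ideas. Lemma~\ref{lem:path} is the adversary argument of \citet{Tang} and \citet{YT}. Accounting by prices goes back to \citet{Chvatal} and \citet{Wolsey}. The principle that a random batch is either productive or eliminates many candidates appears in \citet{KMVV} and \citet{BRS}. Our lower bounds use additive secret sharing, as in \citet{BL}.

\section{Preliminaries}
We write $[m]=\{1,\dots,m\}$ and set $H(0)=0$.

\subsection{Items and States}
Let $E$ be a set of $n\ge2$ items with costs $c(e)>0$, and let $O$ be a finite set of states. A \emph{realization} is a map $\phi:E\to O$ in a given nonempty family $U^+$. No independence is assumed, and no distribution on $U^+$ is needed. A \emph{partial realization} $\psi$ is the restriction of a member of $U^+$ to a set $\dom(\psi)\subseteq E$. We regard it as a set of item--state pairs, so $\psi\subseteq\psi'$ means that $\psi'$ extends $\psi$.

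\subsection{Policy and Worst-Case Submodularity}
As in \citet{YT}, the utility satisfies \emph{minimal dependency}: the value of the selected items depends only on their own states. We therefore write it as $f(\psi)\ge0$. Let $O(e,\psi)$ be the set of states that $e$ takes in the realizations extending $\psi$. The worst-case marginal utility of $e$ is
\[
\Delta(e\mid\psi)=\min_{o\in O(e,\psi)}f(\psi\cup\{(e,o)\})-f(\psi).
\]
It is zero when $e\in\dom(\psi)$.

\begin{definition}[\citealp{Tang}]
The utility $f$ is \emph{worst-case monotone} if all values $\Delta(e\mid\psi)$ are nonnegative. It is \emph{worst-case submodular} if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$ and $e\notin\dom(\psi')$.
\end{definition}

For a worst-case monotone utility, $\psi\subseteq\psi'$ implies $f(\psi)\le f(\psi')$, and the condition $e\notin\dom(\psi')$ can be dropped.

A \emph{policy} works in \emph{rounds}. In each round it selects a set of new items, based on its earlier observations, and then sees their states. A policy may be randomized. It is \emph{feasible} if it always stops with utility $Q$. Its worst-case cost $c_{wc}(\pi)$ is its largest total cost over all realizations \emph{and all outcomes of its random choices}. Like the density-greedy policy, our policies evaluate $f(\psi)$ and $\Delta(\cdot\mid\psi)$ only at their current observation $\psi$. Each evaluation counts as one step.

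\section{Problem Formulation}
An \emph{instance} has a worst-case monotone, worst-case submodular utility with minimal dependency, such that $f(\phi)=Q$ for all $\phi\in U^+$. It comes with a number $\eta>0$ such that $f(\psi)>Q-\eta$ implies $f(\psi)=Q$. These are the hypotheses of the main theorem of \citet{YT}. We exclude the trivial case $f(\emptyset)=Q$. The benchmark is
\[
c^*=\min\{c_{wc}(\pi):\pi\text{ is feasible}\}.
\]
It is attained by a deterministic policy $\pi^*$ that selects one item per round.

We rescale $f$ so that $\eta=1$ and $Q=q$. The \emph{deficit} $R(\psi)=Q-f(\psi)$ is then either zero or at least one. The number $R(\psi)-\Delta(e\mid\psi)$ is the deficit of an extension of $\psi$, so
\begin{equation}\label{eq:gap}
R(\psi)-\Delta(e\mid\psi)\in\{0\}\cup[1,\infty).
\end{equation}

Let $E^+=\{e:\Delta(e\mid\emptyset)>0\}$. Items outside $E^+$ have worst-case marginal utility zero at every $\psi$, although $\pi^*$ may still use them. Let $c_{\min}$ and $c_{\max}$ be the extreme costs in $E^+$, and put
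\[
\kappa=c_{\max}/c_{\min},\qquad d=\max_e\Delta(e\mid\emptyset)\le q.
\]
The \emph{price} of $e$ at $\psi$ is $c(e)/\Delta(e\mid\psi)\in(0,\infty]$. We denote the minimum price by $\lambda(\psi)$. By worst-case submodularity, $\lambda(\psi)$ does not decrease as $\psi$ grows. The density-greedy policy always selects an item of minimum price.

\section{Algorithm Design and Analysis}
Algorithm~\ref{alg:main} defines a policy $\pi^\epsilon$ for each $\epsilon\in[0,1]$. It runs \emph{phases} until the deficit is below $3$, and then applies a \emph{closing rule}. The observation $\psi$ is updated after every round.

Suppose $R(\psi)>0$. Call $e$ \emph{large} at $\psi$ if $\Delta(e\mid\psi)\ge1$, and \emph{finishing} at $\psi$ if $\Delta(e\mid\psi)=R(\psi)$. Every finishing item is large. Let $a(\psi)$ be a cheapest large item and $z(\psi)$ a cheapest finishing item. If no such item exists, its cost is taken to be $\infty$.

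\begin{algorithm}[ht]
\caption{The policy $\pi^\epsilon$}\label{alg:main}
\begin{algorithmic}[1]
\STATE $\psi\leftarrow\emptyset$
\WHILE{$R(\psi)\ge3$}
\STATE run one phase: if $\epsilon=0$, select an item of minimum price; otherwise run Algorithm~\ref{alg:phase}
\ENDWHILE
\WHILE{$R(\psi)>0$}
\STATE closing rule: select $z(\psi)$ if $c(z(\psi))\le2c(a(\psi))$, and $a(\psi)$ otherwise
\ENDWHILE
\end{algorithmic}
\end{algorithm}

For $\epsilon>0$, set $\delta=\epsilon/8$ and $h=4\delta^{-1}\ln n$. A phase fixes a price limit $\mu$ and selects only \emph{active} items, namely those in
\[
A(\psi)=\{e:c(e)\le\mu\,\Delta(e\mid\psi)\}.
\]
This set contains no selected item, and it can only shrink during the phase. A counter $C$ bounds the cost of the phase from above. The \emph{excess} $\xi$ measures how much of $C$ has not been repaid in utility. A random batch is allowed only while $\xi$ is small, which makes the cost bound hold with certainty.

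\begin{algorithm}[ht]
\caption{One phase, for $\epsilon>0$}\label{alg:phase}
\begin{algorithmic}[1]
\STATE $R_0\leftarrow R(\psi)$; $\mu\leftarrow(1+\delta)\lambda(\psi)$; $b\leftarrow\delta^2\mu R_0/(h+2)$
\STATE select in one round all active items of cost at most $b/n$; $C\leftarrow$ their total cost \label{line:cheap}
\WHILE{$A(\psi)\neq\emptyset$ and $R(\psi)>R_0/2$}
\STATE $\xi\leftarrow C-(1+4\delta)\mu\,(R_0-R(\psi))$; let $e$ be a most expensive active item
\IF{$c(e)>b$ or $\xi>hb$}
\STATE select $e$ alone; $C\leftarrow C+c(e)$
\ELSE
\STATE draw items from $A(\psi)$ independently, with probabilities proportional to $1/c(\cdot)$, until the sum of their costs, counted with repetitions, is at least $b$
\STATE select the drawn items in one round; add that sum to $C$
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

Whenever a random batch is drawn, all active costs lie in $(b/n,b]$. The batch therefore has at most $n$ draws and adds less than $2b$ to $C$. Lemma~\ref{lem:two} below shows that a large item exists as long as the deficit is positive. Hence every phase and every loop iteration selects a new item. There are at most $n$ phases and at most $n$ nonempty rounds, and the policy runs in polynomial time.

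We need five lemmas before the main theorem. The first two describe the items that are available at any observation.

\begin{lemma}\label{lem:path}
Let $R(\psi)>0$. There are distinct items $e_1,\dots,e_k$ of total cost at most $c^*$, and partial realizations $\psi=\chi_0\subset\dots\subset\chi_k$, such that $\chi_i$ adds a state of $e_i$ to $\chi_{i-1}$,
\[
R(\chi_{i-1})-R(\chi_i)=\Delta(e_i\mid\chi_{i-1})\quad(i\in[k]),\qquad R(\chi_{k-1})>0=R(\chi_k).
\]
Consequently $R(\psi)\le\sum_{i}\Delta(e_i\mid\psi)$ and $\lambda(\psi)\le c^*/R(\psi)$.
\end{lemma}
\begin{proof}
Run $\pi^*$ from its start while maintaining a partial realization $\chi$, initially $\psi$. If $\pi^*$ selects an item of $\dom(\chi)$, report its state in $\chi$. If it selects another item $e$, report a state attaining $\Delta(e\mid\chi)$ and add this state to $\chi$. The run agrees with every realization extending the final $\chi$, so it costs at most $c^*$. When $\pi^*$ stops, its observation has utility $Q$ and is contained in $\chi$, so $R(\chi)=0$. Cut the chain at the first time its deficit is zero.

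Telescoping and worst-case submodularity give the first consequence. The second follows because $\Delta(e_i\mid\psi)\le c(e_i)/\lambda(\psi)$.
\end{proof}

The gap below $Q$ constrains more than the last step of this chain. It forces a second large step, unless a single item finishes at once.

\begin{lemma}\label{lem:two}
If $R(\psi)>0$, then $\min\{c(z(\psi)),\,2c(a(\psi))\}\le c^*$. In particular, some item is large at $\psi$.
\end{lemma}
\begin{proof}
Take the chain of Lemma~\ref{lem:path}. The item $e_k$ is finishing at $\chi_{k-1}$. If it is finishing at $\chi_0$, then $c(z(\psi))\le c^*$.

Otherwise there is $i\in[k-1]$ such that $e_k$ is finishing at $\chi_i$ but not at $\chi_{i-1}$. By \eqref{eq:gap} and worst-case submodularity,
\[
R(\chi_{i-1})-1\ \ge\ \Delta(e_k\mid\chi_{i-1})\ \ge\ \Delta(e_k\mid\chi_i)\ =\ R(\chi_i).
\]
Hence $\Delta(e_i\mid\psi)\ge\Delta(e_i\mid\chi_{i-1})\ge1$. Also $\Delta(e_k\mid\psi)\ge R(\chi_{k-1})\ge1$. Both items are large at $\psi$, so $2c(a(\psi))\le c(e_i)+c(e_k)\le c^*$.
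\end{proof}

A large item lies in $E^+$ and has price at most $c_{\max}$. The two lemmas therefore give
\begin{equation}\label{eq:price}
\lambda(\psi)\le p(R(\psi)),\qquad\text{where } p(x)=\min\{c^*/x,\ c_{\max}\}.
\end{equation}

\begin{lemma}\label{lem:close}
From a deficit $r<3$, the closing rule reaches the target with at most two items. Their total cost is at most $\sum_{i=1}^{\lfloor r\rfloor}p(i)\le H(\lfloor r\rfloor)c^*$.
\end{lemma}
\begin{proof}
The case $r=0$ is trivial. If $1\le r<2$, every large item is finishing by \eqref{eq:gap}. Thus $c(z)=c(a)$, the rule selects $z$, and $c(z)\le p(1)$ by Lemma~\ref{lem:two}.

Let $2\le r<3$. If the rule selects $z$, then Lemma~\ref{lem:two} gives
\[
c(z)\le\min\{c^*,2c_{\max}\}=2p(2)\le p(1)+p(2).
\]
If it selects $a$, the same lemma gives $c(a)\le p(2)$. The new deficit is below $2$, so the remaining cost is at most $p(1)$.
\end{proof}

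We turn to the phases. Fix an execution with $J\ge1$ phases. Let $R_j$ and $\lambda_j$ be the deficit and the minimum price at the start of phase $j$, and let $R_{J+1}$ be the deficit after the last phase. Put
\[
G_j=R_j-R_{j+1},\qquad \Gamma=\sum_{j=1}^J\lambda_jG_j,\qquad\overline\Gamma=\Gamma+\lambda_JR_{J+1}.
\]
Call phase $j$ \emph{halving} if $R_{j+1}\le R_j/2$. For $\epsilon>0$, every other phase ends with no active item. Thus the values $\lambda_j$ of successive non-halving phases grow by factors larger than $1+\delta$.

\begin{lemma}\label{lem:cost}
In every execution, the phases cost at most $\Gamma+\epsilon\overline\Gamma$ in total.
\end{lemma}
\begin{proof}
If $\epsilon=0$, phase $j$ selects one item $e$, and $c(e)=\lambda_j\Delta(e\mid\psi)\le\lambda_jG_j$.

Let $\epsilon>0$. After line~\ref{line:cheap} the excess is at most $b$. Selecting one active item $e$ lowers the deficit by at least $c(e)/\mu$, so it does not increase the excess. A random batch starts with excess at most $hb$ and increases it by less than $2b$. The excess is therefore always at most $(h+2)b$, and phase $j$ costs at most
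\begin{equation}\label{eq:phasecost}
(1+\delta)\bigl((1+4\delta)\lambda_jG_j+\delta^2\lambda_jR_j\bigr).
\end{equation}

It remains to bound $\sum_j\lambda_jR_j$. The halving phases contribute at most $2\Gamma$. Let $I$ be the set of the other phases. Put $G'_i=G_i$ for $i<J$ and $G'_J=R_J$. Then $R_j=\sum_{i=j}^JG'_i$ and $\overline\Gamma=\sum_i\lambda_iG'_i$. Geometric growth of the prices in $I$ yields
\[
\sum_{j\in I}\lambda_jR_j=\sum_{i=1}^JG'_i\sum_{j\in I,\ j\le i}\lambda_j\le(1+\delta^{-1})\overline\Gamma.
\]
So $\sum_j\lambda_jR_j\le(3+\delta^{-1})\overline\Gamma$. Summing \eqref{eq:phasecost} and using $\Gamma\le\overline\Gamma$ and $\delta\le1/8$, we bound the total cost by
\[
\Gamma+\bigl((1+\delta)(1+5\delta+3\delta^2)-1\bigr)\overline\Gamma
=\Gamma+(6\delta+8\delta^2+3\delta^3)\overline\Gamma\le\Gamma+8\delta\overline\Gamma.\qedhere
\]
\end{proof}

The last lemma shows that the test on the excess rarely prevents a batch.

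\begin{lemma}\label{lem:guard}
Let $\epsilon>0$ and fix $\phi\in U^+$. Conditioned on the execution before a phase, with probability at least $1-n^{-3}$ we have $\xi\le hb$ throughout that phase.
\end{lemma}
\begin{proof}
Consider one draw of a random batch. Let $A$ be the active set at the start of the batch. Let $\chi$ be the observation at that time, extended by the states under $\phi$ of the earlier draws of the batch. Put $A'=A(\chi)\subseteq A$. The policy does not know $A'$, but $A'$ is determined by $\phi$ and the previous draws.

Call the draw \emph{early} if $|A'|\ge(1-\delta)|A|$, and \emph{late} otherwise. Call it \emph{useful} if the drawn item $e$ belongs to $A'$, and \emph{useless} otherwise. A repeated item is useless. For a useful draw, $c(e)\le\mu\bigl(f(\chi\cup\{(e,\phi(e))\})-f(\chi)\bigr)$. Summing these inequalities shows that after every round
\begin{equation}\label{eq:xi}
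\xi\le b+(\text{cost of useless draws})-4\delta\,(\text{cost of useful draws}).
\end{equation}

A batch with a late draw shrinks the active set to less than a $1-\delta$ fraction of its size. The phase has at most $1+\delta^{-1}\ln n$ such batches. Hence late draws cost at most $2b(1+\delta^{-1}\ln n)$ in total.

For the early draws, define a process $Z$ that starts at $1$. When an early draw returns $e$, put $x=c(e)/b\in(0,1]$. Multiply $Z$ by $1+x$ if the draw is useless, and by $1-2\delta x$ if it is useful. Late draws leave $Z$ unchanged. With $S=\sum_{e\in A}1/c(e)$, the conditional expectation of the multiplier of an early draw is
\[
1+\frac{|A\setminus A'|-2\delta|A'|}{bS}\le1,
\]
because $|A\setminus A'|\le\delta|A|\le2\delta(1-\delta)|A|\le2\delta|A'|$. So $Z$ is a nonnegative supermartingale. By Ville's maximal inequality, it stays below $n^3$ with probability at least $1-n^{-3}$.

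We have $1+x\ge2^x$ and $1-2\delta x\ge2^{-4\delta x}$. While $Z<n^3$, the cost of the useless early draws therefore exceeds $4\delta$ times the cost of the useful early draws by at most $3b\log_2n$. Now \eqref{eq:xi} gives
\[
\xi\le b\,(3+3\log_2n+2\delta^{-1}\ln n)\le hb,
\]
where the last step uses $n\ge2$ and $\delta\le1/8$.
\end{proof}

We can now state and prove the main theorem.

\begin{theorem}\label{thm:main}
For every instance and every $\epsilon\in[0,1]$, the policy $\pi^\epsilon$ is feasible and
\[
c_{wc}(\pi^\epsilon)\le(1+\epsilon)\,\min\{\alpha(q),\ 1+\ln(\kappa d)\}\;c^*,
\]
with $\alpha$ as in \eqref{eq:alpha}. The policy $\pi^0$ is deterministic. If $\epsilon>0$, then under each realization $\pi^\epsilon$ uses $O(\epsilon^{-3}\log n\,\log(2q\kappa))$ rounds, both in expectation and with probability at least $1-n^{-2}$.
\end{theorem}
\begin{proof}
Feasibility follows from Lemma~\ref{lem:close}. Fix an execution, and let $r<3$ be the deficit at which the closing rule starts. If there is no phase, set $\Gamma=\overline\Gamma=0$. By Lemmas~\ref{lem:close} and~\ref{lem:cost}, the execution costs at most
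\begin{equation}\label{eq:total}
\Bigl(\Gamma+\sum_{i=1}^{\lfloor r\rfloor}p(i)\Bigr)+\epsilon\overline\Gamma.
\end{equation}

\emph{The bound $\alpha(q)$.} With no phase, the cost is at most $H(\lfloor r\rfloor)c^*\le\alpha(q)c^*$. Otherwise $R_j\ge3$ for all $j\le J$, and \eqref{eq:price} gives
\begin{equation}\label{eq:log}
\frac{\Gamma}{c^*}\le\sum_{j=1}^J\frac{G_j}{R_j}\le\int_r^q\frac{dx}{\max\{x,3\}}=\ln\frac q3+\frac{3-r}3.
\end{equation}
For $\lfloor r\rfloor=0,1,2$, the quantity $(3-r)/3+H(\lfloor r\rfloor)$ is at most $1$, $5/3$ and $11/6$, respectively. Hence the parenthesis in \eqref{eq:total} is at most $\alpha(q)c^*$. Also $\overline\Gamma\le\Gamma+rc^*/3\le(1+\ln(q/3))c^*\le\alpha(q)c^*$.

\emph{The bound $1+\ln(\kappa d)$.} The function $p$ is nonincreasing. By \eqref{eq:price}, both $\overline\Gamma$ and the parenthesis in \eqref{eq:total} are at most $\int_0^{R(\emptyset)}p(x)\,dx$. The chain of Lemma~\ref{lem:path} contains at most $c^*/c_{\min}$ items of $E^+$, so $R(\emptyset)\le dc^*/c_{\min}$. Lemma~\ref{lem:two} gives $d\ge1$. The integral is thus at most
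\[
\int_0^{c^*/c_{\max}}c_{\max}\,dx+\int_{c^*/c_{\max}}^{dc^*/c_{\min}}\frac{c^*}{x}\,dx=(1+\ln(\kappa d))\,c^*.
\]

\emph{Rounds.} There are at most $n$ phases. With probability at least $1-n^{-2}$, the event of Lemma~\ref{lem:guard} holds in all of them. In that case every loop iteration of Algorithm~\ref{alg:phase} adds at least $b$ to $C$. Before the last iteration of phase $j$ we have $C\le(1+4\delta)\mu G_j+hb$. Counting line~\ref{line:cheap}, the phase has at most
\[
2+h+\frac{(1+4\delta)\mu G_j}{b}\le(h+2)\Bigl(1+\frac{2G_j}{\delta^2R_j}\Bigr)
\]
rounds. By \eqref{eq:log}, $\sum_jG_j/R_j\le\ln q$. There are at most $1+\log_2q$ halving phases. Since every $\lambda_j$ lies in $[c_{\min}/q,c_{\max}]$, there are at most $1+\log_{1+\delta}(q\kappa)$ other phases. The closing rule adds at most two rounds. As $h=O(\epsilon^{-1}\log n)$, the high-probability bound follows. No execution has more than $n$ rounds, which gives the bound in expectation.
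\end{proof}

Taking $\epsilon=0.015/\alpha(q)$ improves the ratio and the number of rounds at the same time.

\begin{corollary}
For $q\ge3$, there is a polynomial-time feasible policy of worst-case cost at most $(\ln q+3/4)c^*$ that, under each realization, uses $O(\log n\,\log^3q\,\log(q\kappa))$ rounds with probability at least $1-n^{-2}$.
\end{corollary}

The same policies satisfy sharper bounds when the utility is integral.

\begin{theorem}\label{thm:int}
Suppose that $f$ is integer-valued and $\eta=1$, and that the items of $E^+$ have $K$ distinct costs. Then for every $\epsilon\in[0,1]$,
\[
c_{wc}(\pi^\epsilon)\le(1+\epsilon)\min\{H(Q),\ K\,H(d)\}\,c^*.
\]
\end{theorem}
\begin{proof}
When the closing rule applies, every positive worst-case marginal utility is $1$ or $2$, and the rule selects an item of minimum price. Count its selections as further phases, extend the notation $R_j,\lambda_j,G_j$ to them, and let $\Lambda=\sum_j\lambda_jG_j$ over all phases. Prices do not decrease, so $\overline\Gamma\le\Lambda$. By Lemma~\ref{lem:cost}, the execution costs at most $(1+\epsilon)\Lambda$.

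Write $\Lambda=\int_0^\infty F(x)\,dx$, where $F(x)=\sum_{j:\lambda_j\ge x}G_j$. If $F(x)>0$, then $F(x)=R(\psi)$ for an observation $\psi$ with $\lambda(\psi)\ge x$. At this observation, integrality gives $\Delta(e\mid\psi)\le\min\{d,\lfloor c(e)/x\rfloor\}$ for every $e$. Let $\mathcal C$ be the set of costs in $E^+$. Lemma~\ref{lem:path} now yields
\[
F(x)\le\min\{Q,\lfloor c^*/x\rfloor\}
\qquad\text{and}\qquad
F(x)\le\sum_{y\in\mathcal C}\frac{c^*}{y}\min\{d,\lfloor y/x\rfloor\},
\]
the latter because the chain has at most $c^*/y$ items of cost $y$. Integrate both bounds using $\int_0^\infty\min\{k,\lfloor y/x\rfloor\}\,dx=\sum_{i=1}^ky/i=yH(k)$.
\end{proof}

\subsection{The density-greedy rule is not sufficient}\label{sec:greedy}
The ratio $\alpha(q)$ cannot be obtained from a better analysis of the density-greedy policy. Fix $q>1$ and consider a weighted coverage function with a single realization. There is one element of weight $1$, and there are $N$ light elements of weight $w=(q-1)/N$. One item covers all elements at cost $1$. For $i\in[N]$, item $i$ covers the $i$th light element at cost $w/(1+(i+1)w)$. Here $Q=q$, $\eta=1$ and $c^*=1$.

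When the light elements $1,\dots,i$ remain, the item covering everything has price $1/(1+iw)$. Item $i$ has the minimum price $1/(1+(i+1)w)$. So the density-greedy policy selects $N,N-1,\dots,1$ and then the remaining item. Its cost is
\[
1+\sum_{i=1}^N\frac{w}{1+(i+1)w},
\]
which tends to $1+\ln q$ as $N\to\infty$.

\section{Tightness of Our Results}
We now give lower bounds on the ratio and on the number of rounds. The two main constructions need states that disclose prescribed information to each set of items, and nothing else.

Let $W$ be a finite set of items and $\Sigma$ a finite set of \emph{scenarios}. Suppose each $\sigma\in\Sigma$ assigns a label $\ell_\sigma(T)$ to every $T\subseteq W$, where $\ell_\sigma(\emptyset)$ does not depend on $\sigma$. Identify the labels with distinct elements of a finite cyclic group. An \emph{encoding} of $\sigma$ is a family of group elements $(y_{T,e})_{e\in T\subseteq W}$ such that $\sum_{e\in T}y_{T,e}=\ell_\sigma(T)$ for all nonempty $T$. It gives item $e$ the state $(y_{T,e})_{T\ni e}$. The following standard fact is proved in the appendix.

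\begin{lemma}\label{lem:share}
For $X\subseteq W$, the states of $X$ determine the labels $(\ell_\sigma(T))_{T\subseteq X}$. Under a uniformly random encoding of $\sigma$, the distribution of these states depends on $\sigma$ only through those labels.
\end{lemma}

In particular, an observation of $X$ is consistent with exactly the scenarios that give the observed labels to all subsets of $X$.

\subsection{The approximation ratio}
We use one external result: unless $\mathrm P=\mathrm{NP}$, minimum-cardinality set cover has no polynomial-time approximation within any constant factor \citep{DS}.

\begin{theorem}\label{thm:hard}
Fix integers $r_1>\dots>r_K\ge1$ with $K\ge2$, and fix a constant $\beta'$ with
\[
1\le\beta'<\beta:=1+\sum_{j=2}^K\Bigl(1-\frac{r_j}{r_{j-1}}\Bigr).
\]
Unless $\mathrm P=\mathrm{NP}$, no polynomial-time policy is a $\beta'$-approximation on all integer-valued instances with $Q=r_1$, $d=1$, $\kappa=r_1/r_K$ and $K$ distinct costs in $E^+$. This holds even if $U^+$ is listed explicitly.
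\end{theorem}
\begin{proof}
Choose a rational $\gamma>0$ with $\beta'(1+\gamma)<\beta$. Take a set cover instance, given by a family $\mathcal S$ with nonempty union $V$, and an integer $s\in[|\mathcal S|]$.

\emph{Items.} For each $j\in[K]$ there are $r_j$ \emph{workers} of level $j$, each of cost $1/r_j$. Let $W$ be the set of workers. For each $S\in\mathcal S$ there is a \emph{probe} of cost $\gamma/s$. For $X\subseteq W$, define
\[
D_j(X)=r_j-|\{e\in X:\ e\text{ has level at least }j\}|.
\]
The scenarios are $i\in[K]$. The label $\ell_i(X)$ is the largest index that maximizes $D_j(X)$ over $j\in[i]$. Thus $\ell_i(\emptyset)=1$.

We record the effect of adding a worker of level $l$ to $X$. Write $\ell=\ell_i(X)$. The addition lowers $D_j$ by one for $j\le l$ and changes no other $D_j$.
\begin{itemize}
\item If $l<\ell$, neither $\max_{j\le i}D_j$ nor the label changes.
\item If $l\ge\ell$, the maximum drops by exactly one and $\ell$ still attains it, because $D_j(X)\le D_\ell(X)-1$ for $\ell<j\le i$.
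\end{itemize}
In particular, $\ell_i(X)$ is nondecreasing in $X$.

\emph{Realizations and utility.} A realization is given by a scenario $i$, an encoding of $i$ on $W$, and an element $u\in V$. Workers take their states from the encoding. Probe $S$ has state $i$, called a \emph{hit}, if $u\in S$. Otherwise it has the state \emph{miss}.

For a partial realization $\psi$ with worker set $X$, let $\ell(\psi)=i$ if $\psi$ contains a hit, and $\ell(\psi)=\ell_i(X)$ otherwise. By Lemma~\ref{lem:share}, this number is determined by $\psi$. Set $Q=r_1$ and
\[
R(\psi)=\max\{0,D_{\ell(\psi)}(X)\},\qquad f(\psi)=Q-R(\psi).
\]
This utility is integer-valued and has minimal dependency. Since $D_j(W)\le0$ for all $j$, every realization has utility $Q$. The set $W$ has constant size, so $U^+$ can be listed, and $f$ and $\Delta$ evaluated, in polynomial time.

\emph{Worst-case monotonicity and submodularity.} Whatever its state, an unselected worker of level $l$ raises the utility by $1$ if $l\ge\ell(\psi)$ and $R(\psi)>0$, and by $0$ otherwise. This follows from the two cases above when there is no hit, and directly from the definition of $D_i$ when there is one. A first hit replaces $D_{\ell_i(X)}(X)$ by $D_i(X)$, which is no larger. All other probe outcomes change nothing. So $R$ is nonincreasing and $\ell$ is nondecreasing in $\psi$. Hence the worst-case marginal utility of each worker is nonincreasing.

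We claim that probes always have worst-case marginal utility zero. This is clear after a hit. Suppose $\psi$ has no hit and arises from scenario $i$ and element $u$. Put $i'=\ell_i(X)$. Every $T\subseteq X$ has $\ell_i(T)\le i'$, and hence $\ell_{i'}(T)=\ell_i(T)$. By Lemma~\ref{lem:share}, $\psi$ extends to a realization with scenario $i'$ and element $u$. In that realization no probe changes $\ell(\psi)$, which proves the claim.

We have therefore built an instance with $E^+=W$ and with the stated parameters.

\emph{The reduction.} Suppose $s$ is the size of a minimum cover. Selecting its probes costs $\gamma$, produces a hit and reveals $i$. The $r_i$ workers of level $i$ then reach the target at cost $1$. Thus $c^*\le1+\gamma$, and a $\beta'$-approximate policy always spends less than $\beta$.

Simulate such a policy, fixing its random choices if it has any. Answer workers from a fixed encoding of scenario $K$, and answer probes with \emph{miss}. Halt as soon as the selected probes cover $V$, before answering the last one. Up to that moment the answered probes miss some element $u$, so the simulation agrees with the execution under a realization.

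Suppose the policy stops before its probes cover $V$. It then has deficit zero without a hit, so its worker set $X$ satisfies $D_j(X)\le0$ for all $j\in[K]$. Let $x_j\ge r_j$ be the number of workers in $X$ of level at least $j$. With the convention $1/r_0=0$, these workers cost
\[
\sum_{j=1}^Kx_j\Bigl(\frac1{r_j}-\frac1{r_{j-1}}\Bigr)\ge\beta,
\]
a contradiction. The simulation therefore finds a cover with fewer than $\beta s/\gamma$ sets. Trying all $s\in[|\mathcal S|]$ and keeping the smallest cover found approximates set cover within the constant $\beta/\gamma$.
\end{proof}

The choice $r_j=Q+1-j$ for $j\in[Q]$ gives $\beta=H(Q)$. For a real $q$, we may use these instances with $Q=\lfloor q\rfloor$ and $\eta=Q/q\le1$. Together with Theorems~\ref{thm:main} and~\ref{thm:int}, this yields the following.

\begin{corollary}
Assume $\mathrm P\neq\mathrm{NP}$. For integer-valued utilities with a fixed target $Q$, the best polynomial-time ratio is exactly $H(Q)$. For real-valued utilities with a fixed $q$, it lies between $H(\lfloor q\rfloor)$ and $\alpha(q)$. These two bounds coincide for $q\le3$, and they differ by less than $0.158$ for every integer $q$.
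\end{corollary}

The bounds that are independent of $Q$ are also tight at $d=1$. Taking $r_j=M^{K-j}$ with $M\to\infty$ gives $\beta\to K$. Taking all integers from $\lfloor\kappa M\rfloor$ down to $M$ gives $\beta\to1+\ln\kappa$. So, unless $\mathrm P=\mathrm{NP}$, the deterministic guarantee $H(d)$ of \citet{Wolsey} has no adaptive counterpart that depends on $d$ alone.

\subsection{The number of rounds}
The next bounds hold regardless of running time.

\begin{theorem}\label{thm:rounds}
The following statements hold for integer-valued instances with unit costs.
\begin{enumerate}
\item[(a)] Let $L,s\ge2$ and $g\ge1$ be integers, and put $m=Ls$ and $N=gm+1$. There is an instance with $n=(2N)^s$ and $N^L\le Q\le2sN^L$ on which every feasible randomized policy with $c_{wc}\le gc^*$ uses at least $m/2$ rounds in expectation under some realization.
\item[(b)] For every integer $Q\ge2$, there is an instance with $n=Q^3$ on which every feasible deterministic policy with $c_{wc}\le Qc^*$ uses at least $Q$ rounds under some realization.
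\end{enumerate}
\end{theorem}
\begin{proof}
(a) The items are the strings in $[2N]^s$. The scenarios are the strings $\sigma\in[2N]^m$ with $\sigma_1=1$, divided into $L$ blocks of length $s$. For a position $t=(i-1)s+j$ with $i\in[L]$ and $j\in[s]$, let $B_t$ be the set of items whose first $j$ symbols equal the first $j$ symbols of block $i$. Put $v_t=N^{L-i}$, and for $0\le P\le m$ put $w_P=\sum_{t>P}v_t$.

The \emph{progress} of a set $T$ of items is the largest $P\le m$ such that $T$ meets each of $B_1,\dots,B_P$. The label of $T$ consists of $P$ and the first $\min\{P+1,m\}$ symbols of $\sigma$. The realizations are all encodings of all scenarios. The set $B_t$ depends only on $\sigma_1,\dots,\sigma_t$, so the prefix in the label of $T$ determines the labels of all subsets of $T$. By Lemma~\ref{lem:share}, an observation of $T$ is consistent with exactly the scenarios extending this prefix. Under random encodings, it is equally likely in all of them.

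For an observation $\psi$ with domain $T$ and progress $P$, define
\[
Q=Nw_0=s(N+\dots+N^L),\qquad R(\psi)=w_P\max\{0,N-|T|\},\qquad f=Q-R.
\]
This utility is monotone, has minimal dependency, and equals $Q$ on every realization.

Let $R(\psi)>0$ and $e\notin T$. The set $B_{P+1}$ is determined by $\psi$. If $e\notin B_{P+1}$, selecting $e$ leaves the progress unchanged. If $e\in B_{P+1}$, the progress rises by at least one, and in some consistent scenario it rises by exactly one. Indeed, either $P+1=m$, or we can choose $\sigma_{P+2}$ to differ from the corresponding symbol of each of the at most $N$ items in $T\cup\{e\}$. Therefore
\[
\Delta(e\mid\psi)=w_P+\mathbf 1[e\in B_{P+1}]\;v_{P+1}\,(N-|T|-1).
\]

To check worst-case submodularity, let $\psi'\supseteq\psi$ have progress $P'$, and let $e\notin\dom(\psi')$. We may assume $R(\psi')>0$. If $P+1$ and $P'+1$ lie in the same block, then $B_{P'+1}\subseteq B_{P+1}$ and $v_{P'+1}=v_{P+1}$, so neither term of the formula increases. Otherwise $P'>P$ and $Nv_{P'+1}\le v_{P+1}$, so
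\[
\Delta(e\mid\psi')\le w_{P'}+v_{P+1}\le w_P\le\Delta(e\mid\psi).
\]

Always selecting an item of $B_{P+1}$ shows that $c^*\le m$. A policy of ratio $g$ thus selects fewer than $N$ items, and it must finish with progress $m$.

Choose the scenario and its encoding uniformly at random, and fix the random choices of the policy. Given the history before a round, with progress $P$, the next batch is determined. The symbols $\sigma_{P+2},\dots,\sigma_m$ are still independent and uniform. The progress can rise by at least $k+1$ only if each of $\sigma_{P+2},\dots,\sigma_{P+k+1}$ equals the corresponding symbol of some item selected by the end of the round. This has probability at most $2^{-k}$. The expected progress in a round is therefore at most $2$, and the expected number of rounds is at least $m/2$. Averaging gives a realization as claimed.

(b) Take $Q^3$ items. The state of an item $e$ is any set of at most $Q^2$ items that contains $e$, and all combinations of states are possible. Let $f(\psi)$ be the number of distinct observed states, capped at $Q$. The states of a realization cover $E$, so every realization has utility $Q$.

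We have $\Delta(e\mid\psi)=1$ if $f(\psi)<Q$ and $e$ lies in no observed state, and $\Delta(e\mid\psi)=0$ otherwise. Thus $f$ is worst-case monotone and worst-case submodular. While $f(\psi)<Q$, some item lies in no observed state, so $c^*=Q$.

A deterministic policy of ratio $Q$ uses batches of at most $Q^2$ items. In each round, give every item of the batch the batch itself as its state. The utility then rises by one per round, and these answers extend to a realization.
\end{proof}

In part (a), take $g=m^k$ for a constant integer $k\ge1$. Then $\log n=\Theta(s\log m)$, $\log Q=\Theta(L\log m)$ and $\log m=\Theta(\log\log(nQ))$. Moreover, $g\ge\log^{k-1}(nQ)$ for large $m$. Hence every polylogarithmic ratio requires
\[
\Omega\!\left(\frac{\log n\,\log Q}{(\log\log(nQ))^2}\right)
\]
rounds. For unit costs and constant $\epsilon$, Theorem~\ref{thm:main} uses $O(\log n\log Q)$ rounds. Part (b) shows that its round bound needs randomization, and that the probability must be taken for each realization separately.

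\section{Appendix}
\begin{proof}[Proof of Lemma~\ref{lem:share}]
For nonempty $T\subseteq X$, the states of $X$ contain all $y_{T,e}$ with $e\in T$, and their sum is $\ell_\sigma(T)$. This proves the first statement.

In a uniformly random encoding, the vectors $(y_{T,e})_{e\in T}$ for different $T$ are independent. Each is uniform subject to its prescribed sum. If $T\not\subseteq X$, at least one coordinate is unobserved, so the observed coordinates are independent and uniform whatever the sum is. If $T\subseteq X$, the distribution of the vector depends only on $\ell_\sigma(T)$. This proves the second statement.
\end{proof}

\end{document}
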